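\documentclass[10pt,a4paper,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Poi}{\operatorname{Poi}}

\begin{document}

\title{Finding the recovered: the optimal ROC curve of a confused epidemic snapshot\\ on random graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A test for current infection cannot tell recovered individuals from susceptible ones, but the contact network can help to separate them. We ask how well any method can do this. We answer the question for a growing single-source SIR epidemic with fixed reproduction number on an Erd\H{o}s--R\'enyi graph whose mean degree $d$ diverges, however slowly. The prevalence is a negative power of $d$, and the false-positive rate of the test is zero or another such power. The optimal ROC curve, on the scale of powers of $d$, is the tail of a random variable defined by a piecewise linear message-passing equation. For generic exponents we also obtain the optimal ROC area and the minimal number of misclassified individuals. Polynomial-time classifiers come arbitrarily close to these limits.

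For confused but otherwise exact tests, the limiting area is a devil's staircase in the prevalence exponent, with a jump at every rational number not smaller than one. If recovery takes one step, there is also a critical exponent, related to the $k$-core thresholds of random graphs, that decides whether arbitrarily old cases remain visible.
\end{abstract}
\maketitle

\section{Introduction}

The Susceptible-Infected-Recovered (SIR) model \cite{KM} assigns one of three states to each individual, while a diagnostic test usually has two outcomes. Someone who has cleared an infection tests like someone who never had it. A survey of the current state of an outbreak therefore misses its past cases, and an imperfect test also misses some present ones. If the contact network is known, part of the loss can be repaired, because the positive individuals must be connected by chains of transmission.

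Most rigorous work on epidemic snapshots concerns the source. Shah and Zaman analyzed its estimation on trees \cite{SZ}. Zhu and Ying treated trees on which susceptible and recovered nodes are confused \cite{ZY1}, and later Erd\H{o}s--R\'enyi graphs on which all cases are seen \cite{ZY2}. Berenbrink et al.\ found phase transitions on trees when only the active nodes are observed \cite{BHK}. Meirom et al.\ showed that the presence of an outbreak can be detected from very unreliable tests \cite{Meirom}. The reconstruction of individual states has been studied with the cavity method, for a positive density of sources \cite{BBM,Ghio}. These predictions assume replica symmetry, and there is evidence that this assumption can fail even when the model is known \cite{RSB}.

A transmission tree is also a subgraph planted in a random graph. Planted paths and regular trees are studied in Ref.~\cite{MST}, and root finding in a tree with added random edges in Ref.~\cite{DLM}. The closest result to ours in form is due to Lee, Pernice, Rajaraman and Zadik \cite{LPRZ}, who show that the optimal error in recovering a planted subgraph is a step function governed by subgraph densities. Their formula requires a planted graph of diverging average degree, which excludes trees, and their model has no test results.

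Altarelli, Braunstein, Dall'Asta, Ingrosso and Zecchina \cite{source} extended the Belief Propagation (BP) method of Ref.~\cite{PRL} to confused and noisy observations. As a by-product they used BP to separate recovered from susceptible nodes, and measured its success by the area under the Receiver Operating Characteristic (ROC) curve. Their simulations raise a question that, to our knowledge, has not been addressed: \emph{what is the best ROC curve that any method can extract from one snapshot of a single outbreak?}

We answer it on Erd\H{o}s--R\'enyi graphs of diverging degree, during the growth phase of the epidemic. The graph need not be locally tree-like, and no decay of correlations is assumed. The main step is the upper bound. We erase a finite group of cases from the history and reconnect the people they infected through long chains of recovered individuals. The two histories produce almost the same data, and comparing them bounds what any classifier can do.

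Section~\ref{s:model} defines the model and the measures of performance. Section~\ref{s:eq} introduces the message-passing equations. Section~\ref{s:res} states the main theorem and derives its consequences for confused observations. The Appendices contain the proof of the main theorem.

\section{Epidemic process and observation model}\label{s:model}

The contact network $G$ has $n$ nodes, and each pair is joined independently with probability $p=d/n$. A uniformly chosen node is infected at time $0$. In every step, each infected node tries to infect each susceptible neighbor, with success probability $\lambda=b/d$, and then recovers with probability $\mu$. New cases act from the next step on. To make infectors unique, we let nodes act in the order of their indices and make no attempt on a node that has just been infected.

At time $T$ all nodes are tested independently. A test is positive with probability $\alpha$ in state $S$, $\pi_I+o(1)$ in state $I$, and $\pi_R+o(1)$ in state $R$. The observer knows $G$, the test results and all parameters. The confused observations of Ref.~\cite{source} correspond to $\alpha=\pi_R=0$ and $\pi_I=1$. We call them \emph{exact confused observations}.

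Put
\[
\eta=(1-\mu)(1-\lambda),\qquad r_n=b+\eta,\qquad r=b+1-\mu,\qquad N=r_n^{\,T}.
\]
The expected size of the outbreak is of order $N$ (Lemma~\ref{l:bp}). Throughout the paper we fix
\[
0<\mu\le1,\qquad b>\mu,\qquad 0\le\pi_I\le1,\qquad 0\le\pi_R<1,\qquad c>0,\qquad 0<a\le\infty,
\]
and let $n\to\infty$ with
\begin{equation}\label{regime}
d\to\infty,\qquad d\le n/2,\qquad T\to\infty,\qquad N/n=d^{-c+o(1)},\qquad \alpha=d^{-a+o(1)}.
\end{equation}
Here $a=\infty$ means $\alpha=0$. The prevalence exponent $c$ decreases linearly with the observation time. We call the exponents \emph{generic} if $1,a,c$ are linearly independent over the rationals or, when $a=\infty$, if $c$ is irrational.

A \emph{case} is a node infected by time $T$. We write $Z$ for the set of cases and $S$ for its complement. The \emph{record} of a case $i$ lists its age (the time from its infection to $T$), the number $s_i$ of steps in which it has acted, its state and its test result. A \emph{class} $\cC$ is a fixed set of records, and $C$ is the set of cases with a record in $\cC$. Examples are the recovered individuals, the infected individuals with a negative test, and the cases of a given age.

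A classifier uses the observations, and possibly randomness, to output a set $\hat C$ of nodes. The best true-positive rate at false-positive rate $d^{-x}$ is
\[
\mathrm{ROC}_n(x)=\sup\left\{\frac{\E|\hat C\cap C|}{\E|C|}\;:\;\frac{\E|\hat C\cap S|}{\E|S|}\le d^{-x}\right\}.
\]
The best ROC area is the following supremum over all rules for ranking the nodes:
\[
\mathrm{AUC}_n=\sup\frac{\E\,\#\{(v,v')\in C\times S:\ v\text{ is ranked above }v'\}}{\E\,|C||S|}.
\]
The ratio is the average of the single-sample areas, each weighted by its number of pairs.

\section{Message-passing equations at large degree}\label{s:eq}

We first describe the transmission tree around a typical case $u$. It is an instance of the stable pedigree of Nerman and Jagers \cite{NJ}, and we denote it by $\cT$. An \emph{ordinary} individual infects $\Poi(b)$ ordinary individuals in each of its steps, and recovers after each step with probability $\mu$. The tree is built as follows.
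\begin{enumerate}
\item The case $u$ is ordinary. It has age $j\ge0$ with probability $(r-1)r^{-j-1}$.
\item It has an infinite line of ancestors. Independently, each ancestor infects its successor on the line in its $(k+1)$th step with probability $b(1-\mu)^kr^{-k-1}$, $k\ge0$.
\item Apart from this, an ancestor behaves like an ordinary individual conditioned to reach that step.
\item Everything stops at the snapshot. Tests are positive with probability $\pi_I$ or $\pi_R$, according to the state.
\end{enumerate}

Let $h_i=a$ if $i$ tests positive and $h_i=0$ otherwise. On the edges of $\cT$, directed towards $u$, define
\begin{equation}\label{mp}
X_{i\to j}=h_i+\sum_{k\in\partial i\setminus j}Y_{k\to i},\qquad
Y_{i\to j}=\bigl(\min\{c,X_{i\to j}\}-1\bigr)^+,\qquad
X=h_u+\sum_{k\in\partial u}Y_{k\to u}.
\end{equation}
These equations determine $X$ although $\cT$ is infinite. Call an individual \emph{plain} if it recovers after one step, infects exactly one node and tests negative. Ancestors are plain independently, with a probability that is positive because $\pi_R<1$. Almost surely there is thus a run of $\lceil c\rceil$ consecutive plain ancestors. Such a run sends the message $0$ whatever it receives, and the tree below it is finite.

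The following interpretation is not used in the proofs. Measure log-likelihood ratios in units of $\log d$. A positive test is worth $a$. Evidence from different neighbors adds up. Crossing an edge costs one unit, because a node has about $d$ contacts. Finally, even certainty that a node is a case is worth only $c$, because cases have density $d^{-c}$. Without this cap, the recursion from descendants to ancestors has the form introduced by Derrida and Retaux for depinning \cite{DR}.

\section{Discrimination of cases from susceptible individuals}\label{s:res}

\subsection{The optimal ROC curve}

Let $\cC$ be a class that has positive probability for $u$, and let $\PP_\cC$ be the law of $\cT$ given that the record of $u$ lies in $\cC$.

\begin{theorem}\label{t:main}
Under the assumptions of Section~\ref{s:model}, the following hold.
\begin{enumerate}
\item[(i)] For every $x>0$,
\[
\PP_\cC(X>x)\le\liminf_n\mathrm{ROC}_n(x)\le\limsup_n\mathrm{ROC}_n(x)\le\PP_\cC(X\ge x).
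\]
\item[(ii)] For generic exponents, $\mathrm{AUC}_n\to\frac12+\frac12\,\PP_\cC(X>0)$.
\item[(iii)] For generic exponents, $\min_{\hat C}\E|\hat C\,\triangle\,Z|\,/\,\E|Z|\to\PP(X<c)$.
\end{enumerate}
For every $\varepsilon>0$, polynomial-time algorithms come within $\varepsilon$ of the lower bound in (i) and of the limits in (ii) and (iii).
\end{theorem}

For generic exponents, the cases thus fall into three groups. Those with $X>c$ can be named with a negligible number of false alarms. Those with $0<X<c$ can be placed on a list of about $nd^{-X}$ suspects, most of whom are susceptible. Those with $X=0$ are ranked no better than by chance.

Two features can be read directly from \eqref{mp}. If $c\le1$, all messages vanish, so at this order the network adds nothing to a person's own test. If $a\ge c$, the messages are the same as for $a=\infty$. False positives therefore do not hinder the search for cases with a negative test until they outnumber the cases.

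\subsection{Dependence on the observation time}

\begin{theorem}\label{t:stairs}
Consider exact confused observations, and let $\cC$ be the class of recovered individuals. There is a random variable $c_*$, whose law depends only on $b$ and $\mu$, such that for every irrational $c$
\[
\mathrm{AUC}_n\to\tfrac12+\tfrac12\,\PP_\cC(c_*<c).
\]
Almost surely $c_*$ is a rational number in $[1,\infty)$, and each such number has positive probability. If $\mu=1$, then $\PP_\cC(c_*=1)=(1-1/b)(1-e^{-b})$.
\end{theorem}

As the observation is delayed, the limiting area therefore falls to $1/2$ entirely by jumps, and the jumps are dense in $c\ge1$. The last one occurs at prevalence $1/d$. Rational exponents play a similar role in the zero-one law of Shelah and Spencer \cite{SS}.

\begin{proof}
For $c$ in a bounded interval, $X$ is computed on a finite part of $\cT$. It is a continuous, nondecreasing, piecewise linear function of $c$. Its pieces have integer coefficients, and it vanishes for $c\le1$. Hence $c_*=\inf\{c:X>0\}$ is rational or infinite, and $X>0$ exactly when $c>c_*$. The formula now follows from Theorem~\ref{t:main}(ii).

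Almost surely some ancestor has a side branch that survives until the snapshot. There is then an infected node at a finite distance $e$ from $u$, and $c_*\le e$. Next, $c_*=1$ exactly when $u$ has an infected neighbor in $\cT$. For $\mu=1$ this means that $u$ has age one and has infected someone, which gives the stated probability.

Finally, let $c=1+1/\sigma$ with $\sigma=k/e$, where $k,e$ are positive integers. Consider a chain of transmissions $u\to v_e\to\dots\to v_1$. Give $v_i$ exactly $\lceil i\sigma\rceil-\lceil(i-1)\sigma\rceil$ children off the chain. Let each of these head a complete $\Delta$-ary tree whose last generation is infected at time $T$. All earlier members of this family recover after one step. For large $\Delta$, each child off the chain sends $c'-1$ at every exponent $c'$ close to $c$. Since
\[
\lceil i\sigma\rceil(c-1)-i\in[0,c-1),
\]
induction shows that $v_i$ sends $\lceil i\sigma\rceil(c'-1)-i$ for $c'\ge c$ close to $c$. The message of $v_e$ is zero at $c'=c$ and positive for $c'>c$. If $u$ has no other child and lies directly below a long plain run, then $c_*=c$. This configuration has positive probability.
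\end{proof}

\subsection{Dependence on the age of a case}

The area in Theorem~\ref{t:stairs} is dominated by recent cases. Applying Theorem~\ref{t:main} to the cases of a fixed age $j$ shows how far back a snapshot can see. Write $\PP_j$ for the corresponding law. The limit $j\to\infty$ below is taken after $n\to\infty$.

\begin{theorem}\label{t:age}
Consider exact confused observations with $\mu=1$. There is a number $\kappa(b)\in(1,\infty)$ such that
\[
\lim_{j\to\infty}\PP_j(X>0)=0\quad\text{if }c<\kappa(b),\qquad
\inf_{j\ge1}\PP_j(X>x)>0\ \text{ for every }x\quad\text{if }c>\kappa(b).
\]
At $c=1+1/k$, with $k$ a positive integer, the second conclusion holds if
\begin{equation}\label{core}
b\ge\min_{z>0}\frac{z}{\PP(\Poi(z)\ge k+1)},
\end{equation}
and the first holds otherwise.
\end{theorem}

The right-hand side of \eqref{core} is the threshold for the $(k+2)$-core of a random graph \cite{PSW}. At prevalence $d^{-2}$, for example, a nonvanishing fraction of arbitrarily old cases can be named exactly when $b\ge3.3509\ldots$

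\begin{proof}
We may assume $c>1$. Put $\sigma=1/(c-1)$. In units of $c-1$, the message $y_j$ from a case of age $j$ to its infector satisfies
\[
y_0=1,\qquad y_{j+1}\overset{\text{law}}{=}\min\Bigl\{1,\Bigl(\sum_{i=1}^{\Poi(b)}y_j^{(i)}-\sigma\Bigr)^+\Bigr\},
\]
with independent copies on the right. The law of $y_j$ decreases stochastically in $j$ and in $\sigma$. Let $y_\infty$ be its limit, and let $\kappa$ be the infimum of those $c>1$ for which $y_\infty$ is not identically zero.

If $y_\infty$ is not identically zero, then
$\PP_j(X>x)\ge\PP\bigl((c-1)\sum_{i\le\Poi(b)}y_\infty^{(i)}>x\bigr)>0$.
If $y_\infty=0$, the recursion gives $\PP(y_j>0)\to0$. The event $X>0$ requires a positive message from a child of $u$, or from a side child of an ancestor below the first plain run. These children have age at least $j-1$, and their number is finite with a law independent of $j$. Hence $\PP_j(X>0)\to0$.

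For $\sigma=k$ the messages are $0$ or $1$, and $q_j=\PP(y_j=1)$ obeys $q_{j+1}=\PP(\Poi(bq_j)\ge k+1)$. This map has a positive fixed point exactly under \eqref{core}. The minimum in \eqref{core} is at least $k+1$ by Markov's inequality, so $\kappa>1$.

To see that $\kappa<\infty$, let $q$ be the survival probability of the $\Poi(b)$ branching process. Choose $D$ so large that, if each member of generation $D$ is kept with probability $q/2$, at least two are kept with probability at least $q/2$. Let $\sigma\le1/(6D)$, and suppose that two descendants of a node, $D$ generations below it, send at least $2/3$. Then their last common ancestor sends $1$, and the node itself sends at least $5/6$. By induction, $\PP(y_{iD}\ge2/3)\ge q/2$ for all $i$.
\end{proof}

\section{Conclusion}

In the regime \eqref{regime}, the single variable $X$ of \eqref{mp} determines how well past and undetected cases can be told from susceptible individuals. A search for bounded trees comes arbitrarily close to the optimum, so unlimited computation gives no advantage in these limits.

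The results are asymptotic in the degree. They do not predict the areas measured at degree four in Ref.~\cite{source}, and we have not proved that BP itself attains the optimum. They also leave open the area at non-generic exponents, snapshots taken at or after the peak, and tests that detect almost every recovered individual. In the last situation our upper bound does not apply, because it relies on chains of recovered individuals with negative tests.

\appendix

\section{Law of the history and branching approximation}

The \emph{history} $H$ lists the cases with their records and infectors. It determines the number $k_{ij}$ of failed attempts between $i$ and $j$, should they be adjacent. With the convention $s_j=0$ for $j\in S$, we have $k_{ij}\le\max(s_i,s_j)$, and $k_{ij}=s_i$ if $j\in S$. Let $w_i$ be the probability of the recovery decisions and the test result in the record of $i$. Summing over $G$ gives
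\begin{equation}\label{weight}
\PP(H)=\frac1n\prod_{i\in Z}w_i\prod_{ij\in\text{tree}}p\lambda(1-\lambda)^{k_{ij}}\prod_{ij\notin\text{tree}}\bigl[1-p+p(1-\lambda)^{k_{ij}}\bigr].
\end{equation}
Given $H$, the tests of the susceptible nodes and the pairs outside the transmission tree are all independent. Such a pair is an edge with probability
\begin{equation}\label{pij}
p_{ij}=\frac{p(1-\lambda)^{k_{ij}}}{1-p+p(1-\lambda)^{k_{ij}}},\qquad p(1-\lambda k_{ij})\le p_{ij}\le p.
\end{equation}

Let $\deg_i$ be the degree of $i$ in the transmission tree, and put $\Lambda_k=\sum_{i\in Z}(1+s_i+\deg_i)^k$. Let $I_t$ be the set of nodes in state $I$ at time $t$. The probability that a \emph{typical} case has some property is the expected number of cases with that property, divided by $\E|Z|$.

\begin{lemma}\label{l:bp}
(a) For fixed positive integers $j,k$, we have $\E\Lambda_k^j=O(N^j)$.

(b) $\E|Z|\sim bN/(r-1)$. For fixed $J$, consider the tree formed by the $J$th ancestor of a typical case and its descendants, with their records and with the case marked. It converges in total variation to the corresponding part of $\cT$.

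(c) If $t=T-O(1)$, the expected number of cases infected after $t$, given the epidemic up to $t$, is $O(|I_t|)$.
\end{lemma}

\begin{proof}
Consider a branching process in which each individual draws its own contacts, taking each of the $n$ labels with probability $p$. It infects them and recovers according to the SIR rules, treating every contact as a new individual. Discard, with all its descendants, any individual whose label belongs to an earlier retained individual. What remains has the law of the epidemic, because a pair is only ever used by the first of its two nodes to be infected.

An individual has on average $b\eta^k$ children in its $(k+1)$th step. The expected number of births at time $t\ge1$ is therefore $br_n^{t-1}$. Let $M_t$ be the number of individuals born by time $t$. Decompose $M_t$ over the children of the first individual, whose number has bounded moments. Induction on $j$ gives, for $j\ge2$,
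\[
\E M_t^j\le\sum_{k<t}b\eta^k\,\E M_{t-k-1}^j+O(r_n^{jt}).
\]
Since $\sum_kb\eta^kr_n^{-j(k+1)}\le r_n^{1-j}$ and $r_n\to r>1$, it follows that $\E M_t^j=O(r_n^{jt})$.

The complete lives of the individuals, listed in order of birth, are independent and identically distributed. Thus $\Lambda_k$ is at most $M_T$ times the largest running average of an i.i.d.\ sequence with bounded moments. That maximum has bounded moments by Doob's inequality, and Cauchy--Schwarz gives (a).

Now count the individuals of age $j$ whose last $J$ ancestors transmitted in steps $k_1+1,\dots,k_J+1$. Their expected number is
\[
br_n^{T-j-1}\prod_{i\le J}b\eta^{k_i}r_n^{-k_i-1}.
\]
Given such a line, the other births converge to independent Poisson variables. This proves (b) for the branching process. Given the unlabeled process, an individual is discarded with probability at most $\sum_{t\le T}M_t/n$. Discarding therefore affects an expected number $O(N^2/n)=o(N)$ of individuals, and of neighborhoods of any bounded size. This proves (b).

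By \eqref{pij}, an infected node causes at most $b$ infections per step in conditional mean, which gives (c).
\end{proof}

\section{A classifier that approaches the optimum}\label{a:lower}

A \emph{witness} $\cW$ is a finite rooted tree with some marked nodes, in which all messages \eqref{mp} towards the root are positive. The messages are computed with $h=a$ on marked nodes and $h=0$ elsewhere, and $X(\cW)$ denotes the result at the root. The witness \emph{flags} $v$ if it has an injective embedding in $G$ that sends the root to $v$ and the marked nodes to nodes with positive tests. For a fixed witness this can be checked in polynomial time.

\begin{lemma}\label{l:wit}
The expected number of susceptible nodes flagged by $\cW$ is at most $nd^{-X(\cW)+o(1)}$.
\end{lemma}

\begin{proof}
Classify the embeddings according to which nodes go to cases and which edges go to transmission edges. Fix one of the finitely many possibilities. The transmission edges split the nodes sent to cases into $j$ components. Let $f$ nodes be sent to $S$, and let $m$ of these be marked. The number of remaining edges is $e=j+f-1$.

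Each component has $O(\Lambda_{|\cW|})$ embeddings in the transmission tree, as one sees by starting from the image node of largest degree. By \eqref{pij} and Lemma~\ref{l:bp}(a), the expected number of embeddings is
\[
O(N^jn^fp^e\alpha^m)=n\,d^{-(cj+am-e)+o(1)}.
\]

It remains to show that $cj+am-e\ge X(\cW)$. Charge $c$ to the node of each component that is closest to the root. Charge $a$ to each marked susceptible node, and $-1$ to each non-transmission edge. Consider the branch at a non-root node $i$, including its edge towards the root, and let $Y_i>0$ be the message on that edge. We claim that the charge of the branch is nonnegative, and that it is at least $Y_i$ if the edge is not a transmission edge.

We argue by induction from the leaves. If the edge is a transmission edge, the charge is the sum of the charges of the sub-branches. If it is not and $i$ is a case, the charge is at least $c-1\ge Y_i$. If $i$ is susceptible, none of its edges is a transmission edge, so the charge is at least $h_i+\sum_kY_k-1\ge Y_i$, where $k$ runs over the sub-branches. This proves the claim. The root is susceptible, so the total charge is at least $X(\cW)$.
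\end{proof}

If $X>x$ in $\cT$, the nodes joined to $u$ by chains of positive messages form, together with $u$, a witness of value $X$. There are countably many witnesses. Finitely many with $X(\cW)>x$ therefore cover the event $X>x$ up to probability $\varepsilon$. Let $\hat C$ be the set of nodes that they flag. Its true-positive rate is at least $\PP_\cC(X>x)-\varepsilon-o(1)$ by Lemma~\ref{l:bp}(b), and its false-positive rate is $o(d^{-x})$ by Lemma~\ref{l:wit}. This proves the lower bound in Theorem~\ref{t:main}(i).

For the lower bound in (ii), take $x=0$, rank the flagged nodes first and order the others at random. For (iii), take $x$ slightly larger than $c$. There are then $o(N)$ false alarms, so the limiting relative error is at most $\PP(X\le c)$. Every finite value of $X$ has the form $cj+am-e$ with nonnegative integers $j,m,e$ and $e\ge j$. For generic exponents this is never $c$, so $\PP(X\le c)=\PP(X<c)$.

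\section{Upper bound for all classifiers}

\subsection{Patterns}

A \emph{pattern} $\cP$ is a finite tree with a root $u$. Its edges are oriented as transmissions. Its nodes carry records that are compatible with the dynamics and whose weights $w_i$ have positive limits. Some leaves other than $u$ are \emph{anchors}. The other nodes are \emph{free}, and they form the set $U$. We impose two conditions.
\begin{enumerate}
\item Each free node has its infector in $\cP$. Consequently one anchor infects a free node, and the other anchors $z_1,\dots,z_q$ are infected by free nodes.
\item Run \eqref{mp} towards $u$, with $X_{i\to j}=c$ at every anchor $i$. Then $X_{i\to j}<c$ at every free node $i\ne u$, and the result $X(\cP)$ at the root is finite.
\end{enumerate}
An \emph{occurrence} of $\cP$ at $v$ is an injection $\xi$ into the transmission tree, with $\xi(u)=v$, that preserves oriented edges and records. Its image must contain all tree neighbors of $\xi(U)$. The number $n_\cP(v)$ of occurrences is bounded by a constant depending on $\cP$.

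Almost surely on $\{X<\infty\}$, a pattern of value $X$ occurs at $u$ in $\cT$. To find it, make the ancestor just above the first plain run an anchor, which does not change $X$. Then explore outwards from $u$, stopping at that ancestor and at every node with $X_{i\to j}\ge c$.

\begin{lemma}\label{l:key}
Fix a pattern $\cP$, and let $\phi(v)\in[-1,1]$ be functions of the observations. Then
\[
\E\sum_vn_\cP(v)\phi(v)=o(N)
\]
in each of the following situations.
\begin{enumerate}
\item[(a)] $\phi\ge0$ and $\E\sum_{v\in S}\phi(v)\le nd^{-x}$, where $x>X(\cP)$ is fixed.
\item[(b)] $\sum_v\phi(v)=0$, $X(\cP)=0$, and the exponents are generic.
\end{enumerate}
\end{lemma}

The next two subsections prove this lemma. The first rewrites the sum over cases as a weighted sum over susceptible nodes. The second estimates the weights.

\subsection{Exchanging a pattern for chains of recovered individuals}

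\emph{Regular histories.} Choose $t_0=T-O(1)$ more than $c+1$ steps before every infection time in $\cP$. Fix a large $K$, and call $H$ regular if
\[
|I_{t_0}|\ge N/K,\qquad Q(H):=\sum_{i\in Z}(1+s_i)^2\le KN.
\]
The function $n_\cP$ is bounded and is supported on cases infected after $t_0$. By Lemma~\ref{l:bp}(a) and (c), irregular histories contribute $O(N/K)$ to the expectation, with a constant independent of $K$. We let $K\to\infty$ at the end, so it suffices to treat regular histories. From now on constants may depend on $K$ and $\cP$, and all estimates are uniform over regular histories.

Let $B=\{i\in I_{t_0}:s_i\le\sqrt d\}$. At most $KN/d$ nodes are excluded, so $|B|\ge N/(2K)$ for large $n$.

\emph{The exchange.} Let $\xi$ be an occurrence in $H$, and let $z_i$ be infected at time $t_0+\ell_i+1$. Then $\ell_i>c$. Put $\ell=\sum_i\ell_i$. A \emph{system of chains} $\psi$ consists of $q$ disjoint paths in the complete graph. The $i$th path runs from a node of $B$, through $\ell_i$ susceptible nodes, to $\xi(z_i)$. There are $(1+o(1))|B|^qn^\ell$ systems.

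From $(H,\xi,\psi)$ we build a history $H'$. The nodes of $\xi(U)$ become susceptible. The interior nodes of the chains become plain cases, infected at times $t_0+1,t_0+2,\dots$, and each $\xi(z_i)$ is now infected by its chain. All other records and infectors are kept. The sets $I_{t_0}$ and $B$ do not change, and $Q$ changes by a constant. Regularity of $H$ is therefore a condition on $H'$ alone, and we call $H'$ \emph{good} if it holds.

The pair $(H',\xi)$ determines $(H,\xi,\psi)$, because the chains are ancestral lines in $H'$. For a given good $H'$, the maps $\xi$ that arise have a product description. The free nodes are sent injectively to arbitrary susceptible nodes of $H'$. The anchors are sent to a tuple from a set $D(H')$ of $(q+1)$-tuples of cases. This set consists of the tuples with the right records in which the images of $z_1,\dots,z_q$ descend from $B$ by disjoint plain chains that avoid the remaining anchor. We call these maps \emph{admissible}. We only need the bound $|D(H')|=O(N^{q+1})$.

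\emph{The probabilities of the two histories.} Let $\Gamma$ consist of the image of $\xi$ and the interior nodes of the chains. Pairs that do not meet $\Gamma$ have the same factor in \eqref{weight} for $H$ and $H'$. So do the transmission edges common to both. Each of the other transmission edges has $k_{ij}\le\sqrt d$ and contributes $(1+o(1))b/n$.

Now take $i\in\Gamma$. In either history, its non-tree pairs with nodes that are cases in $H$ or $H'$ contribute $\exp(-O(Q/n))=1+o(1)$. Its pairs with all other nodes contribute $e^{-bs_i}+o(1)$. Hence
\begin{equation}\label{ratio}
\PP(H)=(C_0+o(1))\,n^{\ell-|U|}\,\PP(H'),
\end{equation}
where $C_0>0$ depends only on $\cP$, $T-t_0$ and the fixed parameters.

\emph{Random chains are invisible.} Given $H$ and $\xi$, choose $\psi$ uniformly and force its edges to be present in $G$. We claim that this changes the law of the observations by $o(1)$ in total variation.

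The second moment of the likelihood ratio is the average of $\prod p_{ij}^{-1}$ over two independent systems, where the product runs over their common edges. All these $p_{ij}$ are at least $p/2$. Mark the nodes of the second system that also lie in the first, including the fixed ends $\xi(z_i)$. Each marked interior node costs a probability factor $O(1/n)$, and each marked node of $B$ costs $O(1/N)$. Common edges lie within marked segments. A maximal marked segment with $e$ edges therefore contributes
\[
\begin{array}{ll}
O(d^{-e}/N)&\text{if it does not contain the fixed end},\\[2pt]
O(d^{-e})&\text{if it contains the fixed end but is not the whole chain},\\[2pt]
O\bigl(d^{-\ell_i-1}n/N\bigr)&\text{if it is the whole $i$th chain}.
\end{array}
\]
Each of these is $o(1)$ unless the segment is the fixed end alone. The second moment is thus $1+o(1)$, which proves the claim.

\emph{The observations under the two histories.} Let $\cE_\xi$ be the event that $\xi$ sends all edges of $\cP$ to edges of $G$, and that the tests on $\xi(U)$ agree with $\cP$. If $m$ free nodes are positive, then
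\begin{equation}\label{event}
\PP(\cE_\xi\mid H')=(1+o(1))\,p^{|U|+q}\alpha^m.
\end{equation}
When $\alpha=0$, the definition of a pattern forces $m=0$, and $\alpha^m=1$.

Compare the law of the observations given $H$ and $\psi\subset G$ with their law given $H'$ and $\cE_\xi$. Both are product measures, and in both the edges of the pattern and of the chains are present. The tests differ only in the interior of the chains, at a cost $O(\alpha)$ in total variation. The other pairs differ only if they meet $\Gamma$. By \eqref{pij} and $p\le1/2$, the squared Hellinger distance for such a pair is $O(p\lambda^2(1+s_i+s_j)^2)$. The sum over these pairs is $O(p\lambda^2(n+Q))=O(1/d)$. The two laws are therefore $o(1)$ apart in total variation.

\emph{The resulting identity.} For a good history $H'$ and $v\in S(H')$, define
\[
F_v=\frac{C_0}{n^{|U|}\,|B|^q\,p^{|U|+q}\,\alpha^m}\;\#\{\xi\text{ admissible}:\ \xi(u)=v,\ \cE_\xi\text{ holds}\}.
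\]
Start from $\sum_{H,\xi}\PP(H)\,\E[\phi(\xi(u))\mid H]$, whose weights add up to $O(N)$. Average over $\psi$, make the two replacements of laws just justified, and use \eqref{ratio} and \eqref{event}. Renaming $H'$ as the history of the epidemic, we obtain
\begin{equation}\label{identity}
\E\Bigl[\mathbf 1_{\rm regular}\sum_vn_\cP(v)\phi(v)\Bigr]=\E\Bigl[\mathbf 1_{\rm good}\sum_{v\in S}F_v\,\phi(v)\Bigr]+o(N).
\end{equation}

\subsection{Moments of the weights}

Condition on a good history $H'$. Uniformly in $v\in S$,
\[
\E[F_v\mid H']=(1+o(1))\bar F,\qquad \bar F=\frac{C_0|D(H')|}{n|B|^q}=O(N/n).
\]

The second moment is an overlap count of the kind used for rooted subgraph extensions \cite{SS}. Let $L$ be a connected subset of $\cP$ with $j'$ anchors, $m'$ positive free nodes and $e'$ edges. Put
\[
\val(L)=cj'+am'-e',\qquad \Phi(L)=(n/N)^{j'}\alpha^{-m'}d^{-e'}=d^{\val(L)+o(1)}.
\]
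Let $i$ be the node of $L$ closest to $u$. The cap in \eqref{mp} is inactive at the free nodes of a pattern. Induction from the leaves therefore gives
\begin{equation}\label{val}
\val(L)\le X(\cP)\ \text{ if }i=u,\qquad \val(L)\le X_{i\to j}<c\ \text{ if $i\ne u$ is free}.
\end{equation}
If $i$ is an anchor, then $L=\{i\}$ and $\Phi(L)=n/N$. Hence $\Phi(L)/n=O(1/N)$ whenever $u\notin L$.

Take two admissible maps $\xi,\xi'$ with root $v$. Let $M\ni u$ be the set of nodes that $\xi'$ sends into the image of $\xi$. Let $L_0\ni u,L_1,\dots,L_k$ be its components in $\cP$. Given $\xi$, a node of $M$ has $O(1)$ possible images. Any other free node has at most $n$, and any other anchor has $O(N)$. Given $\cE_\xi$, each edge not contained in $M$ still costs a factor at most $p$, and each positive free node outside $M$ costs $\alpha$. The pairs with a given $M$ therefore contribute at most
\begin{equation}\label{overlap}
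O(1)\,(N/n)^2\,\Phi(L_0)\prod_{i=1}^k\frac{\Phi(L_i)}n=O(1)\,(N/n)^2\,\Phi(L_0)\,N^{-k}
\end{equation}
to $\E[F_v^2\mid H']$. By \eqref{val},
\[
\E[F_v^2\mid H']\le(N/n)^2d^{X(\cP)+o(1)}.
\]

In situation (a), Cauchy--Schwarz bounds the main term of \eqref{identity} by
\[
\bigl(nd^{-x}\bigr)^{1/2}\bigl(n(N/n)^2d^{X(\cP)+o(1)}\bigr)^{1/2}=Nd^{(X(\cP)-x)/2+o(1)}=o(N).
\]

In situation (b), the root tests negative, so $\Phi(\{u\})=1$. If $L_0\ne\{u\}$, then $\val(L_0)\le0$, and genericity excludes equality. Thus \eqref{overlap} is $o((N/n)^2)$ for every $M\ne\{u\}$. Pairs with $M=\{u\}$ share only the event that $v$ tests negative, so they contribute at most $(1+o(1))\bar F^2$. It follows that $\E[\,|F_v-\bar F|\mid H']=o(N/n)$, and we may replace $F_v$ by $\bar F$ in \eqref{identity}. Finally,
\[
\Bigl|\bar F\sum_{v\in S}\phi(v)\Bigr|=\Bigl|\bar F\sum_{v\in Z}\phi(v)\Bigr|=O(N^2/n)=o(N).
\]
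This proves Lemma~\ref{l:key}.

\subsection{End of the proof of Theorem~\ref{t:main}}

\emph{Part (i).} Finitely many patterns of value less than $x$ cover the event $X<x$ up to probability $\varepsilon$. Apply Lemma~\ref{l:key}(a) with $\phi(v)$ equal to the probability that $v\in\hat C$ given the observations. A classifier with false-positive rate at most $d^{-x}$ then finds, in expectation, $o(N)$ of the cases at which these patterns occur. By Lemma~\ref{l:bp}(b), its true-positive rate is at most $\PP_\cC(X\ge x)+\varepsilon+o(1)$.

\emph{Part (ii).} Choose finitely many patterns of value zero, with root records in $\cC$, that cover the event $X=0$ up to probability $\varepsilon$. Let $V_0$ be the set of cases at which at least one of them occurs. Because $\phi$ now has both signs, we must count each such case exactly once.

Two occurrences at the same node can be merged, by taking their union and calling a node free if it is free in either. An anchor sends the largest possible message, so merging cannot increase $X_{i\to j}$ at a free node or the value at the root. The union is therefore again a pattern of value zero. Hence a product of counts $n_\cP$ of such patterns is a finite linear combination of counts of the same kind. The indicator of $V_0$ is a polynomial without constant term in the bounded integer $\sum_\cP n_\cP(v)$, so it is such a combination too.

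Given a ranking, let $\phi(v)+\frac12$ be the fraction of the other nodes ranked below $v$, averaged over any randomness in the rule. Then $\sum_v\phi(v)=0$, and Lemma~\ref{l:key}(b) gives $\E\sum_{v\in V_0}\phi(v)=o(N)$. Since $\E|Z|^2=o(nN)$, the area of the ranking is
\[
\frac12+\frac{\E\sum_{v\in C}\phi(v)}{\E|C|}+o(1)\le\frac12+\frac{\E|C\setminus V_0|}{2\,\E|C|}+o(1)\le\frac12+\frac{\PP_\cC(X>0)+\varepsilon}2+o(1).
\]

\emph{Part (iii).} An optimal $\hat C$ does at least as well as the empty set, so $\E|\hat C\cap S|=O(N)$. For each $x<c$, its false-positive rate is eventually below $d^{-x}$. By part (i), it misses a fraction at least $\PP(X<x)-o(1)$ of the cases. Now let $x\uparrow c$.

Together with Appendix~\ref{a:lower}, these bounds prove the theorem. \qed

\end{document}
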